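# How Many Bits Does SR1 Need? The Compression Threshold for Hessian Learning in FLECS-CGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLECS and FLECS-CGD build Hessian approximations by feeding compressed sketches to the symmetric rank-one (SR1) update. We ask whether these approximations converge to the Hessians. For memory size one and dimension $d$, the answer changes when the compression parameter crosses $\omega=d^{-1+o(1)}$. If $\omega\le d^{-1}e^{-C\sqrt{\log d}}$, the error decays like $e^{-k/d}$ for every compressor, biased or not, and every initial matrix. If $C(\log d)^4/d\le\omega\le1$, an unbiased dithered quantizer makes every eigenvalue of the approximation grow exponentially in modulus, almost surely. With this quantizer, the critical precision is $(\frac12+o(1))\log_2d$ bits per coordinate.

## 1 Introduction

We consider the federated problem
$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^nf_i(w)\Big\},$$
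where worker $i$ holds $f_i$. In FLECS [2] and FLECS-CGD [1], the server stores an approximation $B^i_k$ of each local Hessian. A worker multiplies its Hessian by a random sketch and sends the compressed difference from the server's prediction. The server then applies an SR1 update.

The global guarantees in [1, 2] use only the clipping of the preconditioner's eigenvalues, so they say nothing about the accuracy of $B_k^i$. The local, condition-number-free guarantee [2, Theorem 2] assumes that $B_k^i$ is accurate. This leaves a basic question: *how much compression can the update tolerate and still learn the Hessian?*

Convergence of compressed Hessian estimates is known when the compressed correction enters linearly, as in FedNL [12] and in recent regularized Newton methods [4]. SR1 is different, since it squares the correction and divides by a pivot that can be arbitrarily small.

The available SR1 analyses do not cover this situation. Conn, Gould and Toint [6] assume that the pivots are safely bounded away from zero, and their error bound is exponential in $d$. Lin, Ye and Zhang [10] prove the rate $(1-1/d)^k$ for randomized SR1, and Liu, Chen and Luo [11] extend it to blocks. Both require exact products and an approximation that dominates the Hessian, an ordering that compression destroys. Randomized SR1 also lies outside sketch-and-project theory [7, Section 4.8.7].

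**Contribution.** We identify the critical exponent of $\omega$ for memory size $m=1$, the best-performing setting in the experiments of [1].

First, below the threshold we obtain the rate $e^{-k/d}$ without exact products, ordering or safeguards. The Hessian may change between iterations.

Second, above the threshold we prove almost sure divergence from every nonsingular initial error, however small. Both results also hold under any safeguard that skips each update with probability at most $1/2$.

The proofs follow the resolvent of the error through rank-one updates, a technique familiar from [3]. The transport structure behind the divergence proof resembles the flow of polynomial roots under differentiation [14, 13]. Our main external tool is the Carbery–Wright inequality [5].

**Organization.** Section 2 defines the compressors and Section 3 describes the update. Section 4 states the results, and Section 5 discusses their scope. The proofs are in Appendix A.

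## 2 Preliminaries

Throughout, $d\ge2$ and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1.** The class $\mathcal E(\omega)$ consists of the randomized maps $\mathcal C:\mathbb R^d\to\mathbb R^d$ with $\mathbb E\|\mathcal C(z)-z\|^2\le\omega\|z\|^2$ for all $z$. Its unbiased members form the class $\mathcal U(\omega)$ of [1].

**Definition 2.** The subtractively dithered quantizer with step $\Delta(z)$ is
$$\mathcal C(z)=\Delta(z)\big(\operatorname{round}(z/\Delta(z)+U)-U\big),\qquad \mathcal C(0)=0,$$
where $U$ is uniform on $[-\frac12,\frac12]^d$ and is generated from a shared seed.

The rounding error of this quantizer is uniform whatever the input [8]. Hence
$$\mathcal C(z)=z+\sigma(z)\zeta,\qquad \sigma(z)=\Delta(z)/\sqrt{12},\tag{1}$$
where $\zeta$ is uniform on $[-\sqrt3,\sqrt3]^d$ and independent of $z$. We write $\mathcal C_\omega$ for the choice $\sigma(z)=\sqrt{\omega/d}\,\|z\|$. It belongs to $\mathcal U(\omega)$.

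## 3 Compressed SR1: Hessian Learning in FLECS-CGD

We fix a worker and drop its index. Let $H_k=\nabla^2f_i(w_k)$ and $E_k=H_k-B_k$. Let $\mathcal F_k$ be the history before iteration $k$, which includes $H_k$ and $B_k$.

**Algorithm 1 (compressed SR1, $m=1$).** Start from a symmetric $B_0$. For $k=0,1,\dots$:

1. Both sides draw $s_k\sim\mathcal N(0,I)$, independently of $\mathcal F_k$. The server sends $B_ks_k$.
2. **On the worker:** send $y_k=\mathcal C(H_ks_k-B_ks_k)$ and the scalar $M_k=s_k^\top H_ks_k$.
3. **On the server:** form the pivot $D_k=M_k-s_k^\top B_ks_k$, choose $\chi_k\in\{0,1\}$, and set
$$B_{k+1}=B_k+\chi_k\,\frac{y_ky_k^\top}{D_k}.$$

The correction is taken to be zero if $D_k=0$, which has probability zero unless $E_k=0$. For $\chi_k=1$, this is update (6) of [2]. (The pseudocode in [1] prints a pivot that vanishes without compression, which we read as a misprint.) Truncating a scalar pivot means skipping the update, and $\chi_k$ records that decision.

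**Communication complexity.** For $\omega\le1$, the quantizer $\mathcal C_\omega$ sends one scalar and an integer vector of norm at most $\sqrt{d/(12\omega)}+\sqrt d$. There are at most $(C/\sqrt\omega)^d$ such vectors. The vector therefore costs $\frac12\log_2(1/\omega)+O(1)$ bits per coordinate.

**Step complexity.** The worker computes one Hessian-vector product. The server spends $O(d^2)$ operations.

## 4 Compressed SR1: Convergence Analysis

We allow a general safeguard, which may inspect $s_k$, $y_k$ and $D_k$.

**Assumption 1.** $\mathbb P(\chi_k=1\mid\mathcal F_k)\ge1/2$ for all $k$.

This covers the plain update $\chi_k\equiv1$. By Lemma 1 below and Markov's inequality, it also covers the usual test $|D_k|\ge r\|s_k\|\|y_k\|$ when $r\le c/\sqrt d$ and $\mathcal C\in\mathcal E(1)$.

We begin with fine compression.

**Theorem 1.** There are absolute constants $c_0,C_0>0$ with the following property. Let Assumption 1 hold, let $\mathcal C\in\mathcal E(\omega)$ with
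$$\omega\le\frac1d\exp\Big(-C_0\sqrt{\log(d+1)}\Big),$$
and put $\theta=c_0/\sqrt{\log(d+1)}$. Then, for every symmetric $B_0$ and every $k$,
$$\mathbb E\|E_k\|_F^\theta\le4d^2\Big[\Big(1-\frac\theta d\Big)^k\|E_0\|_F^\theta+\sum_{j<k}\Big(1-\frac\theta d\Big)^{k-1-j}\mathbb E\|H_{j+1}-H_j\|_F^\theta\Big].$$
If $H_k\equiv H$, then with probability at least $1-\delta$,
$$\|B_k-H\|_F\le(4d^2/\delta)^{1/\theta}\,e^{-k/d}\,\|B_0-H\|_F\qquad\text{for all }k.$$

For a fixed Hessian and fixed confidence, relative accuracy $\varepsilon$ thus takes $d\log(1/\varepsilon)+O(d\log^{3/2}d)$ iterations. No condition number appears.

**Corollary 1.** Run FLECS or FLECS-CGD with Algorithm 1 under the conditions of Theorem 1. If the local Hessians are Lipschitz and $\mathbb E\|w_k-w^*\|^2$ decays geometrically, then almost surely every $B_k^i$ converges geometrically to $\nabla^2f_i(w^*)$.

For example, [2, Theorem 1] supplies the hypothesis on $w_k$ for strongly convex problems.

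We now turn to coarse compression.

**Assumption 2.** The Hessian $H_k\equiv H$ is constant and $H-B_0$ is nonsingular. The compressor has the form (1), with $\sqrt{\omega/d}\,\|z\|\le\sigma(z)\le\|z\|$.

The first sentence holds for a strongly convex quadratic with $B_0=0$. The second holds for $\mathcal C_\omega$ with $\omega\le1$. It also holds for the $q$-level rule $\Delta(z)=\|z\|_\infty/q$, with $\omega=1/(12q^2)$.

**Theorem 2.** There is an absolute constant $C_1$ with the following property. Let Assumptions 1 and 2 hold, let $d\ge16$, and let
$$\frac{C_1\log^4d}{d}\le\omega\le1.$$
Then, almost surely,
$$\liminf_{k\to\infty}\frac1k\log\min_j|\lambda_j(B_k-H)|\ge\frac1d.$$

**Corollary 2.** Fix $\varepsilon>0$ and let $d$ be sufficiently large. Run Algorithm 1 under Assumption 1, with compressor $\mathcal C_\omega$, a constant Hessian $H$, and $H-B_0$ nonsingular.

- If $\omega\le d^{-1-\varepsilon}$, then $B_k\to H$ almost surely.
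- If $d^{-1+\varepsilon}\le\omega\le1$, then almost surely all eigenvalues of $B_k$ tend to infinity in modulus.

The truncated inverse of [1] clips eigenvalue moduli at a level $\Omega$. In the second case, with one worker, it is therefore eventually equal to $I/\Omega$. From then on the method uses no curvature information at all.

## 5 Discussion

**Origin of the threshold.** The following heuristic is not used in the proofs. Once the error is indefinite, division by the pivots gives its spectrum Cauchy-like tails. Noise of size $\sigma$ per coordinate then sustains eigenvalues of typical size $\sigma$ and a largest eigenvalue of size $\sigma d$. The quantizer responds with noise of size $\sqrt{\omega/d}\cdot\sigma d$. The gain of this feedback loop is $\sqrt{\omega d}$.

**The messages contain enough information.** The threshold belongs to SR1. Consider instead $B_{k+1}=B_k+a(y_ks_k^\top+s_ky_k^\top)$, a linear update in the spirit of [7, 9]. For $\mathcal C\in\mathcal U(\omega)$ and constant $H$, expanding the square gives
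$$\mathbb E\big[\|E_{k+1}\|_F^2\mid\mathcal F_k\big]\le\big(1-4a+4a^2(1+\omega)(d+2)\big)\|E_k\|_F^2.$$
The best $a$ gives the factor $1-1/((1+\omega)(d+2))$ for every $\omega$.

**Scope.** The two theorems leave a gap of $d^{o(1)}$ in $\omega$. Their constants are not optimized and give no numerical prediction for the datasets in [1]. We do not treat $m>1$, stochastic Hessians or the Direct update, and divergence is proved for subtractive dithering only. For a rule that skips pivots below a fixed level $\varpi$, Assumption 1 is guaranteed only while $\|E_k\|_F\ge C\varpi$.

## Appendix A. Proofs

### A.1 Basic identities and properties

**Lemma 1.** Let $P\not\equiv0$ be a real polynomial of degree at most two in a random vector with log-concave density, and let $\|P\|_2=(\mathbb EP^2)^{1/2}$. Then
$$\mathbb P(|P|\le r\|P\|_2)\le C\sqrt r\qquad(r>0).$$
If $1/3\le\|P\|_2\le3$ and $0<\theta\le1/2$, then
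$$\mathbb E|P|^{-1/3}\le C,\qquad\mathbb E\log^2|P|\le C,\qquad\mathbb E\big||P|^\theta-1\big|\le C\theta.$$

*Proof.* The first claim is [5, Theorem 8]. Integrating it and using $\mathbb EP^2\le9$ gives the next two. The last follows from $|a^\theta-1|\le\theta|\log a|\max\{1,\sqrt a\}$ and Cauchy–Schwarz. ∎

We analyze one accepted update. Let $E\ne0$ be symmetric with eigenvalues $\lambda_j$, let $s\sim\mathcal N(0,I)$, and put
$$y=Es+\xi,\qquad D=s^\top Es,\qquad E^+=E-yy^\top/D,$$
where $\xi$ is the compression error. Note that $\mathbb ED^2=(\operatorname{tr}E)^2+2\|E\|_F^2$.

We always write $\tau=e^x$, and primes denote derivatives in $x$. With $\mathrm i=\sqrt{-1}$, define
$$G=E(E-\mathrm i\tau I)^{-1},\qquad a_j=\frac{\lambda_j^2}{\lambda_j^2+\tau^2},\qquad N=\sum_ja_j,\qquad p=\sum_j\frac{\lambda_j\tau}{\lambda_j^2+\tau^2}.$$
Thus $\operatorname{tr}G=N+\mathrm ip$. The function $N$ is a smooth count of the eigenvalues of modulus above $\tau$, and $-2N\le N'\le0$. The function $p$ measures the imbalance of their signs near scale $\tau$. Also define
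$$W=y^\top(E-\mathrm i\tau I)^{-1}y-D,\qquad J=\operatorname{Im}W=\tau\,y^\top(E^2+\tau^2I)^{-1}y.$$
A superscript $+$ refers to $E^+$.

**Lemma 2.** If $D\ne0$, then $W$ never vanishes, and
$$\frac{\det(E^+-\mathrm i\tau I)}{\det(E-\mathrm i\tau I)}=-\frac WD,\qquad (N^+-N)+\mathrm i(p^+-p)=-\frac{W'}W,\qquad|W'|\le J\le|W|.\tag{2}$$
Moreover,
$$W=\mathrm i\tau\,s^\top Gs+2\xi^\top Gs+\frac{\mathrm i}\tau\,\xi^\top(I-G)\xi.\tag{3}$$

*Proof.* If $y\ne0$ then $J>0$, and otherwise $W=-D$. The first identity is the matrix determinant lemma. Its logarithmic derivative is the second, since $(\log\det(E-\mathrm i\tau I))'=d-\operatorname{tr}G$.

In an eigenbasis, $W'=\mathrm i\tau\sum_jy_j^2(\lambda_j-\mathrm i\tau)^{-2}$, so $|W'|\le J$. To obtain (3), expand $y=Es+\xi$ and use $EG-E=\mathrm i\tau G$ and $(E-\mathrm i\tau I)^{-1}=\frac{\mathrm i}\tau(I-G)$. ∎

### A.2 Proof of Theorem 1

Let $K$ be an absolute constant, to be chosen below. For $0<\theta\le\min\{1/8,1/K\}$, put $\eta=K\theta^2\le\theta$ and $\beta=\theta+\eta$. Our Lyapunov function is
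$$V(E)=\theta\int_{\mathbb R}\psi(N)\,\tau^\theta\,dx,\qquad\psi(N)=\frac{(1+N)^{1+\beta}-1}{1+\beta}.$$
It is homogeneous of degree $\theta$.

**Lemma 3.** For symmetric $E$ and $X$,
$$V(E)\ge\|E\|_F^\theta,\qquad V(E+X)\le V(E)+4d^2\|X\|_F^\theta.$$

*Proof.* We have $\theta\int a_j\tau^\theta dx=m_\theta|\lambda_j|^\theta$, where $m_\theta=\frac{\pi\theta/2}{\sin(\pi\theta/2)}\in[1,2]$. Since $\psi(N)\ge N$, we get $V(E)\ge\sum_j|\lambda_j|^\theta\ge\|E\|_F^\theta$.

Adding $X$ raises each ordered singular value by at most $\|X\|_F$. On $[0,d]$, the function $\psi$ is increasing and $2d$-Lipschitz. The second claim now follows from the same integral and $(a+b)^\theta-a^\theta\le b^\theta$. ∎

**Lemma 4.** There are absolute constants $K,\theta_0,\epsilon_0>0$ with the following property. Suppose $0<\omega\le1$, $\mathbb E\|\xi\|^2\le\omega\|E\|_F^2$, $\theta\le\theta_0$, and
$$\epsilon:=(1+d)^\eta(\omega d)^{\theta/2}\le\epsilon_0.$$
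Then every $\{0,1\}$-valued $\chi$ with $\mathbb E\chi\ge1/2$ satisfies
$$\mathbb E\big[\chi\,(V(E^+)-V(E))\big]\le-\frac\theta d\,V(E).$$

*Proof.* Normalize $\|E\|_F=1$. Set
$$u=\log|W|,\qquad\rho=J/|W|,\qquad h=(1+N)^\eta,\qquad g=\tau^\theta(1+N)^\beta,$$
$$\tau_0=e^{x_0}=\sqrt{\omega/d},\qquad\mathcal I=\int_{x_0}^0g\,dx.$$
In this proof, the constants $C$ do not depend on $K$.

By (2), $N^+-N=-u'$ and $|u'|\le\rho\le1$. Since $\psi''\le2\theta$ on $[0,\infty)$, Taylor's formula gives
$$V(E^+)-V(E)\le\theta\int_{\mathbb R}(-u'+\theta\rho)\,g\,dx.\tag{4}$$
We split this integral into three ranges.

*Small scales, $x<x_0$.* Here
$$\theta\int_{-\infty}^{x_0}g\,dx\le(1+d)^\beta\tau_0^\theta\le2\epsilon,\tag{5}$$
so the contribution to (4) is at most $4\epsilon$.

*Large scales, $x>0$.* Here $N\le\tau^{-2}\le1$ and $g\le2\tau^\theta$. Since $J\le|W+D|\le\|y\|^2/\tau$,
$$\rho\le\min\Big\{1,\frac{2\|y\|^2}{\tau|D|}\Big\}\le\Big(\frac{2\|y\|^2}{\tau|D|}\Big)^{1/4}.$$
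The contribution is therefore at most $C\theta(\|y\|^2/|D|)^{1/4}$. By Hölder's inequality and Lemma 1, its mean is at most
$$C\theta\,(\mathbb E\|y\|^2)^{1/4}(\mathbb E|D|^{-1/3})^{3/4}\le C\theta.$$

*Middle scales, $x_0\le x\le0$.* Here $N\ge1/2$. Let $J_0=\tau s^\top E^2(E^2+\tau^2I)^{-1}s$, which is the value of $J$ for $\xi=0$. It is a nonnegative Gaussian quadratic form with mean $\tau N$. Thus $J_0/(\tau(1+N))$ has $L^2$ norm in $[1/3,\sqrt3]$, and Lemma 1 gives $\mathbb E|J_0^\theta h-g|\le C\theta g$.

The triangle inequality gives $|\sqrt J-\sqrt{J_0}|\le\|\xi\|/\sqrt\tau$, and hence $|J^\theta-J_0^\theta|\le(\|\xi\|^2/\tau)^\theta$. Therefore $\Gamma:=|J^\theta h-g|$ satisfies
$$\mathbb E\Gamma\le C\theta g+\epsilon(\tau_0/\tau)^\theta.\tag{6}$$

From $\rho^{1-\theta}\le\rho+\theta$ we get $\rho(|W|^\theta-J^\theta)\le\theta J^\theta$. It follows that
$$\rho\,\big|g-|W|^\theta h\big|\le\theta g+2\Gamma.$$
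Since $\theta u'|W|^\theta=(|W|^\theta)'$, the middle contribution to (4) is at most
$$-\int_{x_0}^0(|W|^\theta)'h\,dx+2\theta^2\mathcal I+2\theta\int_{x_0}^0\Gamma\,dx.$$

We integrate the first term by parts. Using $|W|^\theta h\ge g-\Gamma$ and $0\le-h'/h\le2\theta$, we bound it by
$$|W(x_0)|^\theta h(x_0)-g(0)+\Gamma(0)-\int_{x_0}^0g\frac{|h'|}h\,dx+2\theta\int_{x_0}^0\Gamma\,dx.$$
We have $1\le g(0)\le2$ and $g'/g=\theta-(\beta/\eta)|h'|/h$. Consequently,
$$\int_{x_0}^0g\frac{|h'|}h\,dx=\frac\eta\beta\big(\theta\mathcal I-g(0)+g(x_0)\big)\ge\frac K2\theta^2\mathcal I-2K\theta.$$

Both $G$ and $I-G$ have operator norm at most one, so (3) gives $|W|\le2\tau\|s\|^2+2\|\xi\|^2/\tau$. Thus $\mathbb E|W(x_0)|\le4\sqrt{\omega d}$, and Jensen's inequality gives $\mathbb E|W(x_0)|^\theta h(x_0)\le2\epsilon$.

*Conclusion.* Collecting the three ranges and using (6), we obtain
$$V(E^+)-V(E)\le-1-\frac K2\theta^2\mathcal I+Z,$$
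where $Z\ge0$ and $\mathbb EZ\le C_*(\epsilon+\theta+\theta^2\mathcal I)+2K\theta$ for an absolute $C_*$.

Take $K=4(C_*+1)$. Then take $\theta_0,\epsilon_0\le1/8$ so small that $C_*(\epsilon_0+\theta_0)+2K\theta_0\le1/4$. Multiplying by $\chi$ and taking means yields
$$\mathbb E[\chi(V(E^+)-V(E))]\le-\tfrac14-\theta^2\mathcal I.$$

Finally, $\psi(N)\tau^\theta\le Ng$. Use $N\le d$ and (5) for $x\le0$, and $N\le\tau^{-2}$ for $x>0$. This gives $V(E)\le d(2\epsilon+\theta\mathcal I)+2\theta$. Hence $\frac\theta dV(E)\le\frac14+\theta^2\mathcal I$. ∎

**Proof of Theorem 1.** We may assume that $\omega$ equals its upper bound. Take $c_0=\theta_0$. Then
$$\log\epsilon=K\theta^2\log(d+1)+\tfrac\theta2\log(\omega d)=Kc_0^2-c_0C_0/2,$$
so $\epsilon\le\epsilon_0$ for large $C_0$. Applying Lemma 4 conditionally on $\mathcal F_k$ gives
$$\mathbb E[V(H_k-B_{k+1})\mid\mathcal F_k]\le(1-\theta/d)V(E_k),$$
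which also holds when $E_k=0$. By Lemma 3,
$$V(E_{k+1})\le V(H_k-B_{k+1})+4d^2\|H_{k+1}-H_k\|_F^\theta,\qquad V(E_0)\le4d^2\|E_0\|_F^\theta.$$
Iterating and using $V(E_k)\ge\|E_k\|_F^\theta$ proves the first claim.

For constant $H$, the sequence $(1-\theta/d)^{-k}V(E_k)$ is a nonnegative supermartingale. Its maximal inequality proves the second claim. ∎

**Proof of Corollary 1.** The terms $\mathbb E\|H_{j+1}-H_j\|_F^\theta$ decay geometrically, so by Theorem 1 the same holds for $\mathbb E\|B_k^i-\nabla^2f_i(w^*)\|_F^\theta$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ∎

### A.3 Proof of Theorem 2

We combine three functions of a nonsingular $E$:

- $\Psi$ measures the scale of the spectrum. It grows unless the trace is large.
- $A$ measures the imbalance of signs. It is bounded, and it decreases when the trace is large.
- $\log|\det E|$ grows when $E$ is ill-conditioned, and pays for the errors in the analysis of $A$.

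For a parameter $R\ge2$, define
$$\Psi(E)=\min_{\tau>0}\sum_j\log\Big(\tau+\frac{\lambda_j^2}\tau\Big),\qquad A(E)=\int_{\mathbb R}\phi(p)\,dx,\qquad\phi(p)=\frac1R\int_R^{2R}(|p|-r)_+\,dr.$$
Each summand of $p$ has absolute integral $\pi/2$, so $0\le A\le\pi d/2$.

The increments of all three functions are unchanged when $E$ and $y$ are scaled together. In Lemmas 5–7 we therefore normalize $\|E\|_F=1$. We have $\xi=\sigma\zeta$, where $\zeta$ is independent of $s$, and $\sigma$ is a function of $s$ with
$$\|Es\|/d\le\sqrt{\omega/d}\,\|Es\|\le\sigma\le\|Es\|.$$
Put
$$\ell=\log d,\qquad t=|\operatorname{tr}E|\le\sqrt d,\qquad\nu=\sigma^2d,\qquad\kappa=\|E\|_F\|E^{-1}\|_F\ge d.$$

The letter $Z$ now denotes a nonnegative random variable with $\mathbb EZ^2\le C$, which may change between occurrences. By Lemma 1,
$$\log D^2\le\log(1+t^2)+Z,\qquad\log\|Es\|^2\ge-Z.\tag{7}$$
For real symmetric $X$, direct calculation gives
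$$\tfrac45\|X\|_F^2\le\operatorname{Var}(\zeta^\top X\zeta)\le2\|X\|_F^2=\operatorname{Var}(s^\top Xs),\qquad\mathbb E(\zeta^\top Xs)^2=\|X\|_F^2.\tag{8}$$

**Lemma 5.** Almost surely $E^+$ is nonsingular, and
$$\log|\det E^+|-\log|\det E|\ge\log\kappa-3\ell-Z.$$
Moreover, $\log\|E^+\|_F\le C\ell+Z$ and $\log\|(E^+)^{-1}\|_F\le\log\kappa+C\ell+Z$.

*Proof.* We have $\det E^+/\det E=-P/D$, where
$$P=y^\top E^{-1}y-D=2\sigma s^\top\zeta+\sigma^2\zeta^\top E^{-1}\zeta.$$
Given $s$, the two terms are orthogonal in $L^2$, by the symmetry of $\zeta$. By (8) and Lemma 1, $|P|\ge\sigma^2\kappa e^{-Z}$. Together with (7) and $\sigma\ge\|Es\|/d$, this proves the first claim.

Next, $\|y\|\le2d\sigma\le2d\|Es\|$ and $\|E^+\|_F\le1+\|y\|^2/|D|$. Lemma 1 then gives the second claim. The Sherman–Morrison formula gives the third:
$$\|(E^+)^{-1}\|_F\le\kappa+\kappa^2\|y\|^2/|P|\le\kappa(1+4d^2e^Z).\qquad∎$$

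**Lemma 6.** $\Psi(E^+)-\Psi(E)\ge\log(\nu d)-\log(1+t^2)-Z$.

*Proof.* The sum defining $\Psi$ equals $2\log|\det(E-\mathrm i\tau I)|-d\log\tau$, and its derivative is $d-2N$. Let $\tau$ be the minimizer for $E^+$, so that $N^+=d/2$. At this $\tau$, (2) gives
$$|N-d/2|\le1,\qquad\Psi(E^+)-\Psi(E)\ge2\log(J/|D|).$$

Let $b=\lfloor d/4\rfloor$. Let $\Pi_1$ and $\Pi_2$ project onto disjoint sets of $b$ eigenvectors of $E$ with the largest and smallest $|\lambda_j|$, respectively. These projections do not depend on $\tau$.

On the first set $a_j\ge1/4$, because otherwise $N<b+(d-b)/4\le7d/16\le d/2-1$. Likewise $1-a_j\ge1/4$ on the second set. Since $(\lambda_j^2+\tau^2)^{-1}=a_j/\lambda_j^2=(1-a_j)/\tau^2$,
$$J\ge\frac\tau4\|\Pi_1E^{-1}y\|^2+\frac1{4\tau}\|\Pi_2y\|^2\ge\frac12\|\Pi_1E^{-1}y\|\,\|\Pi_2y\|.$$

Now $\Pi_1E^{-1}y=\Pi_1s+\sigma\Pi_1E^{-1}\zeta$. Whatever $\sigma$ is, its squared norm is at least the squared distance from $\Pi_1s$ to the line spanned by $\Pi_1E^{-1}\zeta$. Given $\zeta$, that squared distance is chi-squared with $b-1$ degrees of freedom.

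Given $s$, the quantity $\|\Pi_2y\|^2$ is a quadratic polynomial in $\zeta$ with mean at least $\sigma^2b$. Applying Lemma 1 to both factors gives $2\log J\ge\log d+\log\nu-Z$. The claim follows from (7). ∎

**Lemma 7.** Let $\Lambda=\min\{\log\kappa,d\sqrt R\}$. There is a random variable $0\le Z_A\le2d$ with $\mathbb EZ_A\le C\Lambda/\sqrt R$ such that
$$A(E^+)-A(E)\le-\tfrac12\mathbf 1\{t^2\ge32R(1+\nu)\}+Z_A.$$

*Proof.* *Step 1: linearization.* We have $|p|\le\min\{\sqrt d/\tau,\ \tau\sqrt d\,\kappa\}$. Hence the set $\{x:|p|\ge1\}$ has length at most $\log(d\kappa)\le2\log\kappa$.

By (2), $|p^+-p|\le1$, so $\phi(p)=\phi(p^+)=0$ outside this set. The derivative $\dot\phi$ of $\phi$ is $1/R$-Lipschitz. Therefore
$$A(E^+)-A(E)\le-\int\dot\phi(p)\operatorname{Im}\frac{W'}W\,dx+\frac{\log\kappa}R.\tag{9}$$

*Step 2: replacing quadratic forms by traces.* Keeping the realized value of $\sigma$, define
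$$\widehat W=\mathrm i\tau\operatorname{tr}G+\frac{\mathrm i\sigma^2}\tau\operatorname{tr}(I-G)=-\Big(\tau-\frac{\sigma^2}\tau\Big)p+\mathrm i\Big(\tau N+\frac{\sigma^2}\tau(d-N)\Big).$$
We have $\|G\|_F^2=N$, $\|I-G\|_F^2=d-N$ and $G'=-G(I-G)$. Apply (8) to the real and imaginary parts of (3) and of its derivative. At each fixed $x$, this gives
$$|W-\widehat W|+|W'-\widehat W'|\le Z(x)\max\Big\{\tau\sqrt N,\ \sigma\sqrt N,\ \frac{\sigma^2}\tau\sqrt{d-N}\Big\},$$
where $Z(x)$ does not involve $\sigma$ and $\mathbb EZ(x)^2\le C$.

We also have $|\widehat W|\ge\frac12|p|\max\{\tau,\sigma^2/\tau\}$. If $\tau$ and $\sigma^2/\tau$ differ by a factor of at least two, this follows from the real part. Otherwise it follows from the imaginary part and $|p|\le d/2$.

Take geometric means of this bound with $|\widehat W|\ge\tau N$ and with $|\widehat W|\ge\sigma^2(d-N)/\tau$. On $\{|p|\ge R\}$ we obtain
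$$|\widehat W|\ge\sqrt{R/2}\,\max\Big\{\tau\sqrt N,\ \sigma\sqrt N,\ \frac{\sigma^2}\tau\sqrt{d-N}\Big\}.$$
Since $|W'/W|\le1$, it follows on this set that
$$\Big|\frac{W'}W-\frac{\widehat W'}{\widehat W}\Big|\le\frac{|W-\widehat W|+|W'-\widehat W'|}{|\widehat W|}\le\sqrt{2/R}\,Z(x).$$
The function $\dot\phi(p)$ vanishes off this set and has modulus at most one. Replacing $W$ by $\widehat W$ in (9) therefore causes an error whose absolute value has mean at most $C\log\kappa/\sqrt R$.

*Step 3: monotonicity of the main term.* We have $\operatorname{Im}(\widehat W'/\widehat W)=(\arctan(vp))'$, where
$$v=\frac{\tau^2-\sigma^2}{(\tau^2-\sigma^2)N+\nu}.$$
The denominator is positive and $v\le1/N$. Moreover, $v$ is increasing, because the numerator of $v'$ is $2\tau^2\nu-(\tau^2-\sigma^2)^2N'>0$.

For $r>0$, the set $\{|p|>r\}$ is a finite union of bounded intervals $(x_1,x_2)$. On each of them $p$ has constant sign, and $|p|=r$ at both ends. Hence
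$$\int\dot\phi(p)\,(\arctan(vp))'\,dx=\frac1R\int_R^{2R}\sum_{(x_1,x_2)}\big[\arctan(rv(x_2))-\arctan(rv(x_1))\big]\,dr,\tag{10}$$
and every bracket is nonnegative.

*Step 4: a large trace gives a large bracket.* Suppose $t^2\ge32R(1+\nu)$, which implies $R\le d$. Let $r\in[R,2R]$. By Cauchy–Schwarz,
$$|\operatorname{tr}E-\tau p|=\Big|\sum_j\lambda_ja_j\Big|\le\sqrt N\le1/\tau.\tag{11}$$
Thus $|p|\ge t/(2\tau)>2R$ on the nonempty range $2/t\le\tau<t/(4R)$. Consider the interval $(x_1,x_2)$ that contains this range, and put $\tau_1=e^{x_1}$ and $\tau_2=e^{x_2}$.

At the lower end, $\tau_1|p|\le4R/t\le t/2$. So (11) gives $N\ge t^2/4$, and
$$rv(x_1)\le8R/t^2\le1/4.$$

At the upper end, $\tau_2^2\ge t^2/(16R^2)\ge2(1+\nu)/R\ge2\sigma^2$. So
$$0<\frac1{v(x_2)}=N+\frac\nu{\tau_2^2-\sigma^2}\le\frac{1+2\nu}{\tau_2^2}\le R,$$
and $rv(x_2)\ge1$. This bracket is at least $\pi/4-1/4>1/2$. Hence (10) is at least $1/2$.

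Steps 1–4 prove the inequality with some $Z_A\ge0$ of mean at most $C\log\kappa/\sqrt R$. Since $A(E^+)-A(E)+\frac12\le2d$, we may replace $Z_A$ by $\min\{Z_A,2d\}$, which has the stated properties. ∎

**Proof of Theorem 2.** *Growth of the norm.* Define
$$\mathcal L(E)=\Psi(E)+\frac1\ell\log|\det E|-2\ell A(E).$$
Since $t^2\le d$, in both cases of the indicator we have
$$\ell\,\mathbf 1\{t^2\ge32R(1+\nu)\}-\log(1+t^2)\ge-\log\big(33R(1+\nu)\big).$$
Also $\nu/(1+\nu)\ge\frac\omega2\min\{1,\|Es\|^2\}$. Lemmas 5–7 and (7) therefore give $\mathcal L(E_{k+1})-\mathcal L(E_k)\ge Y_k$, where
$$Y_k=\chi_k\Big(\log\frac{\omega d}R+\frac\Lambda\ell\Big)-Z-2\ell Z_A.$$
If $\omega d\ge R$, then
$$\mathbb E[Y_k\mid\mathcal F_k]\ge\frac12\log\frac{\omega d}R-C+\Lambda\Big(\frac1{2\ell}-\frac{C\ell}{\sqrt R}\Big).$$
Take $R$ to be a sufficiently large absolute multiple of $\ell^4$, so that the last term is nonnegative. Then take $C_1$ so large that the right side is at least $2$.

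Since $\Lambda$ and $Z_A$ are bounded, the $Y_k$ have uniformly bounded conditional second moments. The strong law for martingales gives $\liminf\mathcal L(E_k)/k\ge2$ almost surely.

Choosing $\tau=\|E\|_F$ in the definition of $\Psi$ shows that
$$\mathcal L(E)\le d\log2+d(1+1/\ell)\log\|E\|_F.$$
Hence, almost surely,
$$\liminf_{k\to\infty}\frac1k\log\|E_k\|_F\ge\frac1d.\tag{12}$$

*Growth of every eigenvalue.* Let $\kappa_k=\|E_k\|_F\|E_k^{-1}\|_F$. Since $\min_j|\lambda_j(E_k)|\ge\|E_k\|_F/\kappa_k$, it remains to show that $\log\kappa_k=o(k)$ almost surely. Below, implied constants may depend on $d$ and on the trajectory.

By Lemma 5 and the strong law, $\log\|E_k\|_F\le O(k)$. Summing the determinant bound of Lemma 5 and using $|\det E_k|\le\|E_k\|_F^d$ gives
$$\sum_{j<k}\chi_j\log\kappa_j\le O(k).\tag{13}$$
All terms of this sum are nonnegative.

By the Borel–Cantelli lemma, two further statements hold for all large $j$. First, $\log\kappa_{j+1}-\log\kappa_j\le j^{2/3}$, by Lemma 5 and Chebyshev's inequality. Second, at least one of the $\lceil2\log_2j\rceil$ updates starting at $j$ is accepted, by Assumption 1.

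Suppose that $\log\kappa_k\ge\varepsilon k$ for some $\varepsilon>0$ and arbitrarily large $k$. For large such $k$, the first statement gives $\log\kappa_j\ge\varepsilon k/2$ throughout $k-k^{1/4}\le j<k$. By the second statement, the number of accepted updates in this window tends to infinity. This contradicts (13). Thus $\log\kappa_k=o(k)$, and (12) proves the theorem. ∎

**Proof of Corollary 2.** For large $d$, the two ranges of $\omega$ satisfy the hypotheses of Theorems 1 and 2, respectively. In the first range, let $\delta\to0$. In the second, use $\min_j|\lambda_j(B_k)|\ge\min_j|\lambda_j(B_k-H)|-\|H\|_F$. ∎
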